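# Saturation Drives Adam to Long Time Scales: A Gated Cell Learns to Latch in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated recurrent models keep long memories by holding a forget gate close to 1, where its gradient vanishes. Ohno, Kanai, and Ida showed that faster saturation accelerates gradient flow on a one-gate problem with a fixed delay. When the delay $T$ grows, however, gradient flow on that problem takes exponential time for every gate. We study its sampled version, in which a single cell with an input-independent gate must retain one bit through $T$ random distractors. The initial signal-to-noise ratio of the gradient is exponentially small in $T$. We prove that Adam, with fixed learning rate $\eta$, fixed batch size, zero denominator offset, and no bias correction, nevertheless solves the task in $\Theta(\eta^{-2}\log T)$ steps with the sigmoid gate. With the fast gate, or any regular gate that saturates superexponentially, it takes $\Theta(\log T)$ steps, with constants independent of $\eta$. These bounds hold for large $T$ with probability arbitrarily close to one, provided the initial bias exceeds a constant independent of $T$. Stochastic gradient descent with step sizes below a constant needs more than $T/\log^6T$ steps. The proof rests on an exact identity showing that Adam converts symmetric noise into a drift toward smaller gradients.

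## 1 Introduction

The standard explanation for the difficulty of learning long-term dependencies is that the influence of an input on the loss decays exponentially with the delay (Hochreiter 1991; Bengio, Simard, and Frasconi 1994). A forget gate can stop this decay by taking a value near 1, but training has to move it there. Until then, the useful part of the gradient is exponentially smaller than the noise from recent inputs. Moreover, the derivative of the gate function vanishes along the way, which is called saturation.

Ohno, Kanai, and Ida (2022) observed that faster saturation can help, and proposed the *fast gate* $\sigma(\sinh z)$ in place of the sigmoid $\sigma(z)$. Their convergence rates concern gradient flow on the loss $1-f^T$, where $f$ is the gate value and the delay $T$ is fixed. They do not describe how training time grows with the delay. In fact, from a fixed initialization the flow takes time exponential in $T$, whichever gate is used. Rescaling by an adaptive optimizer does not seem to help once gradients are sampled, since it leaves the signal-to-noise ratio unchanged.

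We show that Adam (Kingma and Ba 2015) crosses this plateau without using the signal. Suppose a noisy gradient pushes the gate toward saturation. The following gradients are then smaller, so Adam divides the remaining momentum by a smaller number. A push in the opposite direction is damped for the same reason. Symmetric noise therefore produces a net motion toward long time scales, and the order of saturation sets its strength.

Our contributions are the following. Throughout, Adam has no bias correction and zero denominator offset.

- We give an exact decomposition of an Adam coordinate under symmetric noise. Its drift term is nonnegative on every sample path when the noise magnitude is a decreasing function of that coordinate. The learning rate need not be small (Theorem 4.1).
- We determine the time Adam needs to learn the latch task with one gated cell, up to constant factors, for every regular gate and large $T$. It is $\eta^{-2}\log T$ for exponential saturation and $\log T$ for superexponential saturation. The bounds hold with high probability from a large, $T$-independent initial bias. The upper bound holds with positive probability from any initial bias (Theorems 4.2 and 4.3).
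- On the same task with the absolute loss, gradient flow needs exponential time, and stochastic gradient descent (SGD) with step sizes below a constant needs nearly linear time. With the sigmoid gate, removing Adam's momentum raises the time to at least order $\log^2T$ (Proposition 5.1).

## 2 Preliminaries

### 2.1 Time Scales of a Gated Cell

We consider a cell whose input gate is tied to its forget gate:
$$h_t=fh_{t-1}+(1-f)x_t,\qquad f=\phi(z). \tag{1}$$
As in the analyses of Tallec and Ollivier (2018) and Ohno et al., the gate input $z$ does not depend on $t$. We write $u=1-f$. For small $u$, the time scale of the cell is about $1/u$.

### 2.2 Rate of Saturation

The *saturation rate* of $\phi$ is $\lambda(z)=\phi'(z)/(1-\phi(z))$, the derivative of $\log(1/u)$.

**Definition 2.1.** A $C^2$ function $\phi:\mathbb R\to(0,1)$ is a *regular gate* if $\phi'$ is positive and bounded, $\phi(\infty)=1$, and, as $z\to\infty$, the rate $\lambda$ is eventually nondecreasing with $\lambda'=O(\lambda)$ and $\lambda'=o(\lambda^2)$. It is *exponential* if $\lambda_\infty=\lim\lambda(z)$ is finite and *superexponential* otherwise.

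The sigmoid has $\lambda=\sigma$ and is exponential. The fast gate has $\lambda=\phi\cosh z$ and is superexponential, as is $\sigma(z+z^3)$. Apart from a technical convexity condition, a regular gate is superexponential exactly when it has a higher order of saturation than the sigmoid in the sense of Ohno et al. For large $z$, regularity gives
$$\lambda(z+s)\asymp\lambda(z)\ \text{ for bounded }s,\qquad c\le\lambda(z)\le C\log(1/u). \tag{2}$$

### 2.3 Adam

Let $D_k$ be the negative minibatch gradient with respect to $z$ at iteration $k\ge0$. The update is
$$m_k=\beta_1m_{k-1}+(1-\beta_1)D_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)D_k^2,$$
$$z_{k+1}=z_k+\eta w_k,\qquad w_k=m_k/\sqrt{v_k},$$
with $m_{-1}=v_{-1}=0$ and $0/0=0$. We assume $0<\beta_1<\sqrt{\beta_2}<1$, which includes the default values. With $\vartheta=\beta_1/\sqrt{\beta_2}$,
$$|w_k|\le\vartheta|w_{k-1}|+(1-\beta_1)\frac{|D_k|}{\sqrt{v_k}},\qquad\text{so}\qquad |w_k|\le W:=\frac{1-\beta_1}{(1-\vartheta)\sqrt{1-\beta_2}}. \tag{3}$$

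We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything that precedes minibatch $k$. A quantity determined by that information is *predictable*. We use $x^\pm=\max(\pm x,0)$, and $d_{\rm W}$ is the 1-Wasserstein distance.

## 3 Related Work

The latch task is due to Bengio et al. (1994). It is not computationally hard. Initializing with knowledge of the delay avoids the plateau (Tallec and Ollivier 2018), and random guessing solves related benchmarks (Hochreiter and Schmidhuber 1997). Our question is what a standard optimizer does when nothing is tuned to $T$.

Existing answers for gradient flow are negative. Li et al. (2021) proved exponentially long plateaus for linear recurrent networks. Tong et al. (2026) obtained escape times exponential in the delay for reduced dynamics of a gated state space model. Gu et al. (2020), Ohno et al. (2022), and Zucchet and Orvieto (2024) studied how the parametrization of the gate affects gradients. Livi (2026) studied the emergence of broad spectra of time scales. Orvieto et al. (2021) showed that adaptive methods can cross vanishing-gradient plateaus by rescaling. In our problem the signal is hidden by noise, so rescaling cannot reveal it.

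The idea that noise can induce a drift is not ours. It is known for inertial particles with state-dependent friction (Hottovy et al. 2015), for SGD with label noise (Blanc et al. 2020), and for Adam near a manifold of minimizers (Li, Wen, and Lyu 2025; Zhang et al. 2026). Derivatives of the noise variance also appear in the expansion of Adam by Cattaneo and Shigida (2026). These analyses of optimizers use small-step limits or expansions. We keep $\eta$ fixed and follow $z$ over an unbounded range, where a single step with the fast gate can change the gradient scale by an arbitrarily large factor. Our corrector in Theorem 4.1 follows the perturbed test function method (Kushner 1984). To our knowledge, the pathwise sign of its remainder and the logarithmic learning times are new.

## 4 Analysis on Saturation and Learnability under Adam

We first formulate the task, then identify the drift, and finally determine the learning time. Proofs are in Appendix A.

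### 4.1 Problem Setting

The cell (1) starts from a uniformly random label $h_0=y\in\{\pm1\}$. It then reads distractors $x_1,\dots,x_T$. These are i.i.d., independent of $y$, and take values in $[-1,1]$ with mean zero and variance $\varsigma^2>0$. The margin is $q=yh_T\in[-1,1]$. For the absolute loss,
$$\mathbb E|h_T-y|=1-\mathbb Eq=1-f^T.$$
This is exactly the objective for which Ohno et al. computed convergence rates. Each training step uses $B$ fresh sequences, where $B\ge1$ is fixed.

We allow a more general loss $\ell(q,\omega)$, where $\omega$ collects other parameters trained at the same time. We assume that $\partial_q\ell<0$, that $\omega_k$ is predictable, and that $b=\log(-\partial_q\ell)$ satisfies
$$|b(q,\omega)-b(0,\omega)|\le C|q|,\qquad |b(0,\omega_{k+1})-b(0,\omega_k)|\le K\eta. \tag{4}$$
The absolute and logistic losses satisfy (4) with $K=0$. If the output is multiplied by a gate $\sigma(\omega)$ trained with the same Adam, they satisfy (4) with $K=W$.

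The *learning time* is
$$N_T=\min\{k:\phi(z_k)^T\ge0.9\}.$$
At that time $q\ge0.8$ for every label and every distractor sequence.

### 4.2 Drift from Saturation

For a symmetric law $\nu$, let $\zeta_1,\zeta_2,\dots$ be i.i.d. with law $\nu$, and define
$$A(v,\nu)=\sum_{j\ge1}\beta_1^j\,\mathbb E\Big(\beta_2^jv+(1-\beta_2)\sum_{i=1}^j\beta_2^{j-i}\zeta_i^2\Big)^{-1/2}.$$
Thus $\eta mA(v,\nu)$ is the expected future displacement due to the momentum $m$ if the gradient law stayed equal to $\nu$. We set this product to zero when $m=v=0$.

**Theorem 4.1.** *Let $\eta>0$, let $\nu_k$ be predictable symmetric laws, and put $X_k=z_k+\eta m_{k-1}A(v_{k-1},\nu_k)$. Then $|X_k-z_k|\le\eta W\vartheta/(1-\vartheta)$, and*
$$X_{k+1}-X_k=M_k+R_k,\qquad R_k=\eta m_k\big[A(v_k,\nu_{k+1})-A(v_k,\nu_k)\big],$$
*where $\mathbb E_kM_k=0$ whenever $D_k$ has conditional law $\nu_k$. If $\nu_k=\nu(z_k)$ and the absolute value of a sample from $\nu(z)$ is stochastically nonincreasing in $z$, then $R_k\ge0$ on every path.*

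Under these conditions, $z_k$ stays within a bounded distance of a submartingale, although every gradient has mean zero. Without momentum, $A=0$ and the drift disappears.

The next theorem measures the drift. It applies to any Adam coordinate whose gradient has the stated form.

**Theorem 4.2.** *Let $\lambda$ be the rate of a regular gate, and let $\Lambda$ be $C^1$ with $\lambda/4\le\Lambda'\le\lambda$ for large $z$. Let $\zeta$ be symmetric, with $\mathbb E\zeta^2=1$ and $\mathbb P(|\zeta|\le t)=O(t)$. There are positive constants $c_*,c,C,z_{\min}$, depending only on these objects and on $\beta_1,\beta_2$, with the following property.*

*Let $0<\eta\le1$, $z_{\min}\le z_1\le z_0\le z_2-1$, and $K^2(\eta+1/\lambda(z_1))\le c_*$. Here $z_0$ is the initial value and $z_1,z_2$ are fixed levels. Let $N$ be the first exit time from $[z_1,z_2)$. Suppose that, for $k<N$,*
$$D_k=e^{b_k-\Lambda(z_k)}\xi_k,$$
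*where $b_k$ is predictable, $|b_{k+1}-b_k|\le K\eta$, and the conditional law of $\xi_k$ satisfies*
$$\mathbb E_k\xi_k^2\le2,\qquad d_{\rm W}(\xi_k,\zeta)\le\varepsilon_k^2,\qquad \varepsilon_k:=\frac{c_*\eta}{1+\eta\lambda(z_k)}. \tag{5}$$
*Put*
$$\tau=\int_{z_0}^{z_2}\Big(\frac1{\eta^2\lambda(z)}+\lambda(z)\Big)dz .$$
*Then:*

*(a) $\mathbb EN\le C\tau$.*

*(b) $\mathbb P(z_N<z_1)\le Ce^{-c(z_0-z_1)}$.*

*(c) As $z_2\to\infty$ with the other quantities fixed, $\mathbb P(z_N\ge z_2,\ N\le c\tau)\to0$, uniformly over such processes.*

The first term of $\tau$ corresponds to a drift of order $\eta^2\lambda$ per step. The second is the time that $v_k$ needs to forget earlier, larger gradients. Condition (5) permits a small mean of either sign, so no helpful signal is used.

### 4.3 Efficient Learning via Saturation

Our main result concerns the task of Section 4.1. Define
$$\tau_T=\begin{cases}\eta^{-2}\log T&\text{for an exponential gate},\\ \log T&\text{for a superexponential gate}.\end{cases}$$

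**Theorem 4.3.** *Fix a regular gate, the distractor law, $B,\beta_1,\beta_2$, a loss satisfying (4), and $\delta\in(0,1)$. There are constants $c_*,c,C>0$, independent of $\eta$ and $T$, such that the following hold whenever $0<\eta\le1$ and $K^2(\eta+1/\lambda_\infty)<c_*$.*

*(a) There is $\bar z$, which may depend on $\eta$ but not on $T$, such that for each $z_0\ge\bar z$ and all sufficiently large $T$,*
$$\mathbb P\big(c\tau_T\le N_T\le C\tau_T\big)\ge1-\delta.$$

*(b) For every $z_0\in\mathbb R$, $\ \liminf_{T\to\infty}\mathbb P(N_T\le C\tau_T)>0$.*

*(c) From time $N_T$ on, $z_k$ never decreases.*

When only the gate is trained, $K=0$ and every $\eta\le1$ is allowed. For a superexponential gate, any $K$ is allowed once $\eta$ is below a constant. This covers the fast gate with a simultaneously trained output gate.

## 5 Comparison with Other Optimizers and Gates

**Proposition 5.1.** *Take the absolute loss, a regular gate, and a fixed $z_0$, and let $T\to\infty$.*

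*(a) Gradient flow on $1-f^T$ needs time $e^{\Omega(T)}$ to reach $f^T\ge0.9$.*

*(b) There is $\eta_0>0$ such that SGD with any predictable step sizes in $[0,\eta_0]$ has $\mathbb P(N_T\le T/\log^6T)\to0$. For an exponential gate, $\eta_0$ may be any constant.*

*(c) For an exponential gate, RMSprop (that is, $\beta_1=0$) with fixed $\eta\le1$ satisfies $\mathbb P(N_T\le\theta\eta^{-2}\log^2T)\le C\theta+o(1)$ for each $\theta>0$.*

| Optimizer | Sigmoid gate | Fast gate |
|---|---|---|
| Gradient flow | $e^{\Omega(T)}$ | $e^{\Omega(T)}$ |
| SGD, steps at most $\eta_0$ | $\Omega(T/\log^6T)$ | $\Omega(T/\log^6T)$ |
| RMSprop | $\Omega(\eta^{-2}\log^2T)$ | not treated |
| Adam | $\Theta(\eta^{-2}\log T)$ | $\Theta(\log T)$ |

*Table 1: Learning times for the absolute loss, in the sense of Theorem 4.3 and Proposition 5.1.*

Slow saturation removes the benefit. The normalized softsign gate of Ohno et al. has $u=1/(z+2)$ for $z>0$, so by (3) Adam needs $\Omega(T/\eta)$ steps. At the other end, no regular gate improves on the fast gate by more than a constant factor. The fast gate only needs $z\approx\log\log T$, but the memory of $v_k$ imposes order $\log T$ steps.

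## 6 Conclusion

For a single gated cell, an exponentially small gradient signal is compatible with a logarithmic learning time. Saturation and momentum together turn distractor noise into a drift toward long time scales. Superexponential saturation strengthens this drift until the memory of the optimizer becomes the limiting factor.

The results have several restrictions. The gate does not depend on the input or the state, the bit is given as the initial state, and the readout cannot change sign. The constants depend on $\beta_1,\beta_2$ and are not optimized. We set the denominator offset to zero, and a fixed positive offset is not covered as $T\to\infty$. Extending the learning-time bounds to full LSTMs remains open.

## References

- Bengio, Y.; Simard, P.; Frasconi, P. 1994. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks* 5.
- Blanc, G.; Gupta, N.; Valiant, G.; Valiant, P. 2020. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
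- Cattaneo, M. D.; Shigida, B. 2026. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642.
- Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Gu, A.; et al. 2020. Improving the gating mechanism of recurrent neural networks. *ICML*.
- Hochreiter, S. 1991. Untersuchungen zu dynamischen neuronalen Netzen. Diploma thesis, TU München.
- Hochreiter, S.; Schmidhuber, J. 1997. Long short-term memory. *Neural Computation* 9.
- Hottovy, S.; McDaniel, A.; Volpe, G.; Wehr, J. 2015. The Smoluchowski–Kramers limit of stochastic differential equations with arbitrary state-dependent friction. *Comm. Math. Phys.* 336.
- Kingma, D. P.; Ba, J. 2015. Adam: A method for stochastic optimization. *ICLR*.
- Kushner, H. J. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
- Li, X.; Wen, H.; Lyu, K. 2025. Adam reduces a unique form of sharpness. arXiv:2511.02773.
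- Li, Z.; Han, J.; E, W.; Li, Q. 2021. On the curse of memory in recurrent neural networks. *ICLR*.
- Livi, L. 2026. Anti-collapse dynamics and the emergence of multi-time-scale learning in recurrent neural networks. arXiv:2606.29519.
- Ohno, K.; Kanai, S.; Ida, Y. 2022. Fast saturating gate for learning long time scales with recurrent neural networks. arXiv:2210.01348.
- Orvieto, A.; et al. 2021. Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763.
- Tallec, C.; Ollivier, Y. 2018. Can recurrent neural networks warp time? *ICLR*.
- Tong, W. L.; et al. 2026. On the importance of gating: Memorization vs. in-context learning in state space models. arXiv:2609.16540.
- Zhang, K.; Wen, H.; Li, X.; Lyu, K. 2026. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.
- Zucchet, N.; Orvieto, A. 2024. Recurrent neural networks: Vanishing and exploding gradients are not the end of the story. *NeurIPS*.

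## Appendix A. Details on Theoretical Results

Constants $c,C>0$ may change from line to line. They never depend on $\eta$, $k$, or $T$.

### A.1 Proof of Theorem 4.1

Since $A(v,\nu)\le v^{-1/2}\vartheta/(1-\vartheta)$, the first claim follows from (3). The decomposition holds with
$$M_k=\eta\Big(m_k\big[v_k^{-1/2}+A(v_k,\nu_k)\big]-m_{k-1}A(v_{k-1},\nu_k)\Big).$$
Suppose $D_k$ has law $\nu_k$. The square bracket is even in $D_k$. Its product with $D_k$ is therefore odd, and it is bounded, so it has mean zero. If $v_{k-1}>0$, shifting the index in the definition of $A$ gives
$$\beta_1\mathbb E_k\big[v_k^{-1/2}+A(v_k,\nu_k)\big]=A(v_{k-1},\nu_k).$$
If $v_{k-1}=0$, then $m_{k-1}=0$. In both cases $\mathbb E_kM_k=0$.

Under the monotonicity assumption, $A(v,\nu(z))$ is nondecreasing in $z$. As $z_{k+1}-z_k$ has the sign of $m_k$, we obtain $R_k\ge0$. ∎

### A.2 One-Step Estimates

Assume the hypotheses of Theorem 4.2, and let $k<N$. Put
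$$\Gamma=\Gamma_k=\eta\lambda(z_k),\qquad\gamma=\min(1,\Gamma),\qquad\kappa=K\eta,\qquad\alpha=-\tfrac12\log\beta_2.$$
The assumption on $K$ gives $\kappa\le C\sqrt{c_*}\,\gamma$. We choose $c_*$ small and $z_{\min}$ large after all other constants. In particular, $\kappa\le\alpha/2$.

**Normalized variables.** Let $s_k=e^{b_k-\Lambda(z_k)}$, $\rho_k=\log(s_k/\sqrt{v_{k-1}})$, and $\tilde\rho_k=\log(s_k/\sqrt{v_k})$, allowing the value $+\infty$. Then
$$e^{-2\tilde\rho_k}=\beta_2e^{-2\rho_k}+(1-\beta_2)\xi_k^2,\qquad w_k=e^{\tilde\rho_k}\big(\beta_1e^{-\rho_k}w_{k-1}+(1-\beta_1)\xi_k\big), \tag{6}$$
$$\rho_{k+1}=\tilde\rho_k-d_k,\qquad d_k=\Lambda(z_{k+1})-\Lambda(z_k)-(b_{k+1}-b_k).$$
By (2), $|\Lambda(z_{k+1})-\Lambda(z_k)|\asymp\Gamma|w_k|$.

Apply Theorem 4.1 with $\nu_k$ the law of $s_k\zeta$. With $G(\rho)=A(1,\text{law of }e^\rho\zeta)$,
$$R_k=\eta w_k\big[G(\rho_{k+1})-G(\tilde\rho_k)\big].$$
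Termwise differentiation shows that $G$ is bounded and $C^1$, with $-C\le G'<0$. Hence $|M_k|,|R_k|\le C\eta$. Set $r_k=\mathbb E_kR_k^+/\eta$.

**Potentials.** While the optimizer waits for $v_k$ to decay, we measure progress by
$$Y_k=\Lambda(z_k)-\rho_k^-.$$
We use two pairs of functions $(H,p)$. The first is $H(y)=-y$ and $p=1$. For the second, fix a large constant $z_*$ and a small $a\in(0,1]$, and put
$$p(z)=\frac{e^{-az}}{1+\eta\lambda(z)},\qquad H(y)=H_a(y):=\int_y^\infty p\big(\Lambda^{-1}(\max(t,\Lambda(z_*)))\big)\,dt,$$
where $\Lambda$ is inverted on $[z_*,\infty)$.

In both cases $H$ is convex and decreasing, $|H'(\Lambda(z))|=p(z)$, and $p(z-W)\le Cp(z)$ for $z\ge z_{\min}$. Also $\log|H'|$ is 1-Lipschitz, because $4a/\lambda+4\lambda'/\lambda^2\le1$ beyond $z_*$. Thus
$$H(y-s)-H(y)\le|H'(y)|(e^s-1)\qquad(s\ge0). \tag{7}$$

By (5) and the assumptions on $\zeta$, there is a constant $t_0>0$ with
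$$\mathbb P_k(t_0\le\xi_k\le4)\ge\tfrac14,\qquad\mathbb P_k(-4\le\xi_k\le-t_0)\ge\tfrac14. \tag{8}$$
Put $c_1=(1-\beta_1)t_0/2$ and define the predictable event
$$\mathcal E_k=\{w_{k-1}>c_1\Gamma_k^{-1/2},\ e^{2\rho_k}>1/\Gamma_k\}.$$

**Lemma A.1.** *For $k<N$ and either pair $(H,p)$, with constants independent of $a$ and $c_*$:*

1. $|\mathbb E_kM_k|+\mathbb E_kR_k^-\le Cc_*\eta^2/(1+\Gamma)$.
2. $\mathbb E_kH(Y_{k+1})-H(Y_k)\le p(z_k)\big[-c+C(\Gamma+\Gamma^{-1})r_k\big]$.
3. $\mathbb E_kM_k^2\le C\eta^2\big[r_k/\gamma+(1+\Gamma)^{-1}+\mathbf 1_{\mathcal E_k}\big]$.
4. $\mathbb P_k(\mathcal E_{k+1})\le C/(1+\Gamma)$.

*Proof.* Fix a large constant $\rho_*\ge2\alpha+1$. Call the step *stale* if $\rho_k<-\rho_*$ and *active* otherwise.

In an active step, (8) gives probability at least $1/4$ that $|\xi_k|\in[t_0,4]$ and $\xi_kw_{k-1}\ge0$. On this event, (6) gives $|\tilde\rho_k|\le C$ and $|w_k|\ge c$. Then $d_k$ has the sign of $w_k$ and $|d_k|\ge c\Gamma$. Therefore
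$$r_k\ge c\gamma\qquad\text{in an active step}. \tag{9}$$
In a stale step, $\tilde\rho_k\le\rho_k+\alpha\le-1$. Since $G(-1)>G(0)$,
$$w_k<0\text{ and }\rho_{k+1}\ge0\ \Longrightarrow\ R_k\ge c\eta|w_k|\qquad\text{in a stale step}. \tag{10}$$

*Part 1.* Let $\Psi(\xi)$ be $w_k(1+G(\tilde\rho_k))$, viewed as a function of $\xi=\xi_k$. By Theorem 4.1, $M_k=\eta(\Psi(\xi_k)-\mathbb E_k\Psi(\zeta))$. Differentiating (6) gives
$$|\Psi|\le C,\qquad|\Psi'(\xi)|\le Ce^{\tilde\rho_k}\le C\min(e^{\rho_k},1/|\xi|). \tag{11}$$
Couple $\xi_k$ and $\zeta$ so that $\mathbb E_k|\xi_k-\zeta|\le\varepsilon_k^2$. The event that $|\zeta|\le2\varepsilon_k$ or $|\xi_k-\zeta|>\varepsilon_k$ has probability at most $C\varepsilon_k$. Outside it, $|\Psi(\xi_k)-\Psi(\zeta)|\le C|\xi_k-\zeta|/\varepsilon_k$. Hence $|\mathbb E_kM_k|\le C\eta\varepsilon_k$.

If $R_k<0$, then $d_k$ and $w_k$ have opposite signs. This forces $|d_k|\le\kappa$ and $|w_k|\le C\kappa/\Gamma$. Therefore
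$$R_k^-\le C\eta\kappa^2/\Gamma=C\eta^2K^2/\lambda(z_k)\le Cc_*\eta^2/(1+\Gamma).$$

*Part 2.* Put $\hat Y=\Lambda(z_k)-(\tilde\rho_k+b_{k+1}-b_k)^-$. Then $\hat Y\le\Lambda(z_k)$ and $Y_{k+1}\ge\min(\hat Y,\Lambda(z_{k+1}))$. Consequently
$$H(Y_{k+1})\le H(\hat Y)+Cp(z_k)\Gamma|w_k|\,\mathbf 1\{\Lambda(z_{k+1})<\hat Y\}. \tag{12}$$

In an active step, $\hat Y\ge\Lambda(z_k)-C-\log(1+|\xi_k|)$, while $Y_k\le\Lambda(z_k)$. By (7) and (12), the expected increase of $H$ is at most $Cp(z_k)(1+\Gamma)$. The claim follows because (9) gives $(\Gamma+\Gamma^{-1})r_k\ge c(1+\Gamma)$.

In a stale step, $\tilde\rho_k+b_{k+1}-b_k<0$, and (6) gives
$$\hat Y\ge Y_k+\alpha/2-\log(1+Ce^{\rho_k}|\xi_k|).$$
By (7), for $\rho_*$ large,
$$\mathbb E_kH(\hat Y)-H(Y_k)\le|H'(Y_k)|\big(-c+Ce^{\rho_k}\mathbb E_k|\xi_k|\big)\le-cp(z_k).$$
The event in (12) implies $w_k<0$ and $\rho_{k+1}>0$. By (10), its expected contribution is at most $Cp(z_k)\Gamma r_k$.

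*Part 3.* By (11), $\mathbb E_kM_k^2\le C\eta^2\min(1,e^{2\rho_k})$. This proves the claim if $\Gamma$ is bounded, if $e^{2\rho_k}\le1/\Gamma$, or if $\mathcal E_k$ occurs. With (9), it also covers active steps.

In the remaining case, the step is stale, $\Gamma$ is large, $e^{\rho_k}>\Gamma^{-1/2}$, and $w_{k-1}\le c_1e^{\rho_k}$. On the second event in (8), we have $w_k\le-ce^{\rho_k}$ and
$$\rho_{k+1}\ge\rho_k-C+c\Gamma e^{\rho_k}\ge-\tfrac12\log\Gamma-C+c\sqrt\Gamma\ge0.$$
By (10), $r_k\ge ce^{\rho_k}\ge ce^{2\rho_k}$.

*Part 4.* We may assume that $\Gamma$ is large. On $\mathcal E_{k+1}$ we have $d_k\ge c\sqrt\Gamma$, so $\tilde\rho_k=\rho_{k+1}+d_k\ge\log\Gamma$. By (6), this requires $|\xi_k|\le C/\Gamma$. That event has probability at most $C/\Gamma+C\Gamma\varepsilon_k^2\le C/\Gamma$. ∎

### A.3 Proof of Theorem 4.2

In (a) and (b) we allow any initial optimizer state with $|w_{-1}|\le W$. The zero state has $\rho_0^-=0$ and $X_0=z_0$.

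**(a)** Let $F'=\lambda+1/(\eta^2\lambda)$. Then $\eta F'(X_k)\asymp\Gamma+\Gamma^{-1}$ and $\eta^2F''\ge-\lambda'/\lambda^2$. Taylor's formula and Lemma A.1(1) give
$$\mathbb E_kF(X_{k+1})-F(X_k)\ge c(\Gamma+\Gamma^{-1})r_k-Cc_*-C\sup_{z\ge z_1-C}\lambda'/\lambda^2.$$
Combine this with Lemma A.1(2) for $H(y)=-y$. For a large constant $C_1$, and then for small $c_*$ and large $z_{\min}$, the process
$$\Xi_k=C_1F(X_k)+Y_k$$
satisfies $\mathbb E_k\Xi_{k+1}\ge\Xi_k+c$ for $k<N$.

By (2), $\Xi_k-\Xi_0\le C\tau+\rho_0^--\rho_k^-$ for $k\le N$. Stopping at $N\wedge n$ and using Fatou's lemma yields
$$\mathbb E[N+\rho_N^-]\le C(\tau+\rho_0^-). \tag{13}$$

**(b)** The increments of $X_k$ are bounded, so
$$e^{-a(M_k+R_k)}\le1-aM_k+Ca^2M_k^2+CaR_k^--caR_k^+.$$
If $c_*\le a$, parts 1 and 3 of Lemma A.1 give
$$\mathbb E_ke^{-aX_{k+1}}-e^{-aX_k}\le e^{-az_k}\Big[-ca\eta r_k+Ca^2\eta^2\Big(\frac{r_k}\gamma+\frac1{1+\Gamma}+\mathbf 1_{\mathcal E_k}\Big)\Big].$$
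Define
$$\Phi_k=e^{-aX_k}+a^2\eta^2\big(C_2e^{-az_k}\mathbf 1_{\mathcal E_k}+C_3H_a(Y_k)\big).$$
By parts 4 and 2, the two terms in parentheses have expected increments at most
$$C_2e^{-az_k}\Big(\frac C{1+\Gamma}-\mathbf 1_{\mathcal E_k}\Big)\qquad\text{and}\qquad C_3e^{-az_k}\Big(-\frac c{1+\Gamma}+\frac{Cr_k}\gamma\Big).$$
Choose $C_2$ to absorb the indicator, and then $C_3$ to absorb the terms in $1/(1+\Gamma)$. Since $\eta/\gamma\le C$, a small constant $a$ makes the coefficient of $r_k$ negative. Thus $\Phi_{k\wedge N}$ is a nonnegative supermartingale, and
$$\mathbb P(z_N<z_1)\le Ce^{az_1}\Phi_0. \tag{14}$$
Finally, $H_a(\Lambda(z))\le e^{-az}/(a\eta)$. Hence $\Phi_0\le Ce^{-az_0}$ for the zero state.

**(c)** First suppose that $\lambda$ is bounded. Then $R_k\le C\eta|d_k|\le C\eta^2$. The increments of $X_k$ have conditional mean at most $C\eta^2$ and size at most $C\eta$. By Doob's inequality, the probability of reaching $z_2$ within $c(z_2-z_0)/\eta^2$ steps tends to zero. Since $\tau\le C(z_2-z_0)/\eta^2$, the claim follows.

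Now suppose $\lambda\to\infty$. Then $\tau\le C\Lambda(z_2)$ for large $z_2$. Put
$$z'=z_2-W-\frac{W+1}{1-\vartheta}-1.$$
By (2), $\Lambda(z')\ge c\Lambda(z_2)$. Let $n=\lfloor c'\Lambda(z')\rfloor$ for a small constant $c'$.

Let $j$ be the first time with $\Lambda(z_j+W)\ge\Lambda(z')/2$. On the event $z_N\ge z_2$ we have $j<N$ and $\Lambda(z_j)\le\Lambda(z')/2$. Also $\varepsilon_j\to0$ as $z_2\to\infty$. By (5), outside an event of probability $o(1)$, we have $|\xi_j|\ge e^{-n}$ and $|\xi_k|\le n$ for all $k<n\wedge N$.

Since $v_k\ge(1-\beta_2)\beta_2^{k-j}D_j^2$, every $k<n\wedge N$ with $z_k\ge z'$ then satisfies
$$|D_k|/\sqrt{v_k}\le Cn\exp\big(-\Lambda(z')/2+(\kappa+\alpha+1)n\big)\le1/n.$$
By (3), the sum of $|w_k|$ over any run of consecutive such steps is at most $(W+1)/(1-\vartheta)$. A maximal run starts below $z'+W$, so it cannot reach $z_2$. ∎

### A.4 The Gradient of the Latch Task

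Let $e_t=\frac d{df}[(1-f)f^t]=tuf^{t-1}-f^t$. Then
$$\partial_fq=Tf^{T-1}+U,\qquad U=y\sum_{t<T}e_tx_{T-t},$$
$$|e_t|\le1,\qquad\sum_{t\ge0}|e_t|\le\frac2u,\qquad S^2:=\varsigma^2\sum_{t\ge0}e_t^2=\frac{2\varsigma^2}{(1+f)^3u}.$$
The last identity follows by differentiating $(1-f)(1-g)/(1-fg)$ once in each variable and setting $g=f$.

Define
$$\Lambda=-\log(\phi'S/\sqrt B),\qquad b_k=b(0,\omega_k),\qquad\mu=\sqrt B\,Tf^{T-1}/S\asymp Tf^{T-1}\sqrt u.$$
Since $\phi'=\lambda u$, we have $\Lambda'=\lambda/2-\lambda'/\lambda+O(\lambda u)=(\tfrac12+o(1))\lambda$. Moreover, $D_k=s_k\xi_k$ with
$$\xi_k=B^{-1/2}\sum_{i=1}^Be^{b(q_i,\omega_k)-b_k}\,\frac{Tf^{T-1}+U_i}S. \tag{15}$$

Define three levels $z_{\rm lo}<z_{\rm hi}<z_{\rm end}$ by
$$f^T=T^{-1/2}\log^{-4}T,\qquad f^T=T^{-1/2}\log T,\qquad f^T=0.9,$$
respectively. At the first two levels $u\asymp\log T/T$, and at the third $u\asymp1/T$. The function $Tf^{T-1}\sqrt u$ is unimodal in $u$ and decreases for $u\ge1/T$. Therefore
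$$\begin{aligned}\mu&\le C\log^{-7/2}T&&\text{for }z\le z_{\rm lo},\\ \mu&\le C\log^{3/2}T&&\text{for }z\le z_{\rm hi},\\ \mu&\ge c\log^{3/2}T&&\text{for }z_{\rm hi}\le z\le z_{\rm end}.\end{aligned} \tag{16}$$

**Lemma A.2.** *Let $\zeta$ be standard normal. If $T$ is large, $f\ge1/2$, and $z_k\le z_{\rm hi}$, then, conditionally on the past,*
$$d_{\rm W}(\xi_k-\mu,\zeta)\le Cu^{1/4},\qquad\|\xi_k-\mu\|_2\le1+Cu^{1/4}.$$

*Proof.* In this range $u\ge1/T$, so $f^T\le u^{2/5}$. Also $\mu\le Cu^{-1/10}$. Indeed, $\mu\le1$ for $u\ge T^{-1/2}$, and (16) applies otherwise.

The fourth moment bound for independent sums gives $\|q\|_4\le f^T+C\sqrt u\le Cu^{2/5}$ and $\|U/S\|_4\le C$. By (4), replacing the exponentials in (15) by 1 changes $\xi_k$ by at most $Cu^{2/5}(1+\mu)\le Cu^{1/4}$ in $L^2$.

Next, extend each $U_i$ to an infinite sum using further independent distractors. Since $\sum_{t\ge T}e_t^2\le C(1+Tu)^2f^{2T}/u$, the change in $L^2$ is at most
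$$C(1+Tu)f^T\le C(f^T+\mu\sqrt u)\le Cu^{1/4}.$$

Given the labels, $B^{-1/2}\sum_iU_i/S$ is now a sum of independent centered variables with total variance 1, each bounded by $C\sqrt u$. The mean central limit theorem (Goldstein 2010) bounds the distance $d_{\rm W}$ from such a sum to $\zeta$ by the sum of the absolute third moments. Here that sum is at most $C\sqrt u$. ∎

### A.5 Proof of Theorem 4.3

Fix $\eta$. Choose $z_1$ so large that the condition on $K$ in Theorem 4.2 holds and the error $Cu^{1/4}$ of Lemma A.2 is at most $\varepsilon_k^2/2$ whenever $z_k\ge z_1$. This is possible by (2). Below $z_{\rm lo}$ we have $\Gamma\le C\log T$, so (16) gives $\mu\le\varepsilon_k^2/2$ for large $T$. Thus (5) holds on $[z_1,z_{\rm lo})$.

For $z_2\in\{z_{\rm lo},z_{\rm hi}\}$, we have $\int_{z_0}^{z_2}\lambda\sim\log T$. The integral $\int_{z_0}^{z_2}1/\lambda$ is of order $\log T$ for an exponential gate and is $o(\log T)$ otherwise. Hence $\tau\asymp\tau_T$ for large $T$.

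**Lower bound.** Apply Theorem 4.2(b,c) with $z_2=z_{\rm lo}$. Reaching $z_{\rm end}$ requires passing $z_{\rm lo}$, so
$$\mathbb P(N_T\le c\tau_T)\le Ce^{-c(z_0-z_1)}+o(1).$$

**Crossing the layer where the signal appears.** Now let $N$ be the exit time from $[z_1,z_{\rm hi})$. We must treat steps in $J=[z_{\rm lo},z_{\rm hi})$, where (5) can fail.

Put $\Delta=|J|/\eta$. Since $\int_J\lambda\asymp\log\log T/\log T$, on $J$ we have
$$(1+\Gamma)\Delta\to0,\qquad\Delta\ge\log^{-3}T.$$
Fix a large constant $C_4$. Call a step $k<N$ with $z_k\in J$ *quiet* if $e^{\rho_k}(1+\mu)<C_4\Delta$ and *decisive* otherwise.

A quiet step is stale and satisfies all of Lemma A.1:

- By (11) and Lemma A.2, $(\mathbb E_kM_k^2)^{1/2}\le C\eta\Delta$. The bound on $R_k^-$ is deterministic. This gives parts 1 and 3 for large $T$.
- The stale case of part 2 used only that $e^{\rho_k}\mathbb E_k|\xi_k|$ is small.
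- For large $\Gamma$, the event $\mathcal E_{k+1}$ requires $\tilde\rho_k>0$, which is impossible. This gives part 4.

In a decisive step, $w_{k-1}\ge-\Delta$, because $z_{k-1}<z_{\rm hi}$. By Lemma A.2, $\xi_k\ge\mu+1/4$ with probability at least $1/4$. On that event $t=e^{\rho_k}\xi_k\ge C_4\Delta/4$, and
$$w_k\ge\frac{(1-\beta_1)t-\Delta}{\sqrt{\beta_2+(1-\beta_2)t^2}}\ge\frac{(1-\beta_1)t}{2(1+t)}\ge\Delta.$$
The process then exits. So the expected number of decisive steps is at most 4.

In a decisive step, $e^{-\rho_k}$ and $\mu$ are bounded by powers of $\log T$. Hence (6) gives
$$Y_{k+1}\ge\Lambda(z_k-W)-C\log\log T-\log(1+|\xi_k-\mu|).$$
Together with (2), this implies $\mathbb E_k\Xi_{k+1}\ge\Xi_k-C\log T$. It also implies $\mathbb E_k\Phi_{k+1}=o(1)$ uniformly, since $\Lambda(z_k-W)\ge c\log T$, $H_a(y-s)\le e^sH_a(y)$, and $H_a(\infty)=0$.

The arguments for (13) and (14) therefore apply with these additional errors:
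$$\mathbb E[N+\rho_N^-]\le C(\tau_T+\rho_0^-),\qquad\mathbb P(z_N<z_1)\le Ce^{az_1}\Phi_0+o(1). \tag{17}$$

**Following the signal.** Suppose $z_{\rm hi}\le z_N<z_{\rm end}$. Then $m_{N-1}>0$. By (16) and Hoeffding's inequality, with probability $1-o(1)$ we have $|U_i|\le Tf^{T-1}/2$ for every sample drawn in the next $T$ steps while $z_k\in[z_{\rm hi},z_{\rm end}]$. On this event $z_k$ increases, and
$$D_k\asymp e^{b_k}P(z_k),\qquad P=\lambda\cdot Tuf^{T-1}.$$

The factor $Tuf^{T-1}$ increases with $z$ until $u=1/T$, and is of constant order from there to $z_{\rm end}$. Hence $P(z)\le CP(z')$ for $z\le z'$ in this range. It follows that $D_j\le Ce^{\kappa(k-j)}D_k$ for $N\le j\le k$.

Also $\sqrt{v_{N-1}}=e^{-\rho_N}s_N\le e^{-\rho_N}D_N$ and $\beta_2e^{2\kappa}\le e^{-\alpha}$. Therefore
$$v_k\le CD_k^2\big(1+e^{-\alpha(k-N)-2\rho_N}\big).$$
After $2\rho_N^-/\alpha$ further steps, $w_k\ge(1-\beta_1)D_k/\sqrt{v_k}\ge c$. The remaining distance is $z_{\rm end}-z_{\rm hi}\le C\log\log T$. Provided $\rho_N^-=O(\tau_T)$, we obtain
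$$N_T\le N+C\rho_N^-+C\eta^{-1}\log\log T.$$
Now (17) and Markov's inequality prove the upper bound in (a), once $\bar z-z_1$ is large.

**Part (b).** Let $z$ range over any fixed compact set, and let $T$ be large. Then $\mu\le1$. The variable $U/S$ is symmetric, has variance at least $1/2$, and has uniformly bounded fourth moment. So, with probability bounded below, all $U_i/S$ in a minibatch lie in a fixed interval $[c,C]$. In that case $D_k\asymp s_k$.

Fix a large $Z$, and suppose this event occurs in each of the first $n$ steps. Then $z_k$ increases. While $z_k\le Z$, we have $w_k\ge c(Z)>0$, because $\beta_2e^{2\kappa}<1$. So $z_k$ passes $Z$ within some $n_1(Z)$ steps. Afterwards,
$$e^{-2b_k}v_{k-1}\le Ce^{-2\Lambda(Z)}+C(Z)e^{-\alpha(k-n_1)}.$$
For some $n$ independent of $T$, this gives $z_n\ge Z$ and $Y_n\ge\Lambda(Z)-C$.

Thus $\rho_n^-$ is bounded independently of $T$, and $\Phi_n$ is as small as we wish when $Z$ is large. Apply (17) and the preceding argument from time $n$. The first $n$ events have probability bounded below independently of $T$, which proves (b).

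**Part (c).** If $f^T\ge0.9$, then $Tu\le1$, so $e_t\le0$ for $t<T$. As $\sum_{t<T}e_t=-Tf^{T-1}$, we have $|U|\le Tf^{T-1}$. Hence $D_k\ge0$ for every minibatch. Since $m_{N_T-1}\ge0$, the claim follows by induction. ∎

### A.6 Proof of Proposition 5.1

Here $D_k=\phi'(z_k)(Tf^{T-1}+\bar U)$, where $\bar U$ is the minibatch mean of $U$.

**(a)** On $[z_0,z_0+1]$, the speed of the flow is at most $CT\phi(z_0+1)^{T-1}$. For large $T$, the flow must cross this interval.

**(b)** Put $L=\log(1/u)$ and $u_c=2\log T/T$. For all $z$ we have $L'=\lambda\le C(1+L)$ and $|D_k|\le3\lambda$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|\bar U|\le u^{-1/2}\log T$ during the first $T$ steps. On this event there are two cases.

- If $L(z_k)\le4\log\log T$, the step is at most $C\eta_0\log\log T$. By Grönwall's inequality, $L(z_{k+1})\le\frac12\log T$ when $\eta_0$ is small. If $\lambda$ is bounded, this holds for any constant $\eta_0$.
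- If $L(z_k)>4\log\log T$ and $u\ge u_c$, then $Tf^{T-1}\le1$ and $|D_k|\le C\lambda u^{1/4}$. So $L$ changes by $o(1)$.

Learning therefore requires a run of consecutive steps, each starting in $u_c\le u\le3u_c$, that moves from $u\ge2u_c$ to $u<u_c$. Its displacement in $z$ is at least $c/\log T$.

A step in this interval has mean between $0$ and $C\log^2T/T$, and variance at most $C\log^3T/T$. Among the first $T/\log^6T$ steps, those in the interval have total drift $O(\log^{-4}T)$ and total martingale variance $O(\log^{-3}T)$. By Doob's inequality, the required displacement has probability $o(1)$.

**(c)** With $\beta_1=0$, we have $X_k=z_k$ and $R_k=0$. For an exponential gate, $z_{\rm lo}\asymp\log T$. On $[z_{\rm lo}/2,z_{\rm lo}]$, Lemma A.2 and (16) give $d_{\rm W}(\xi_k,\zeta)\le C\log^{-7/2}T$. The coupling argument in Lemma A.1(1) then gives $|\mathbb E_kw_k|\le C\log^{-7/4}T$.

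Among the first $\theta\eta^{-2}\log^2T$ steps, those in this interval have total absolute drift $o(\log T)$ and total martingale variance at most $C\theta\log^2T$. Crossing the interval requires a displacement of at least $c\log T$. By Doob's inequality, this has probability at most $C\theta+o(1)$. ∎
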